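# Adaptive Distributed Detection over Random Networks: Complete Asymptotics and the Isolation Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matta, Braca, Marano and Sayed found the exact asymptotics of the steady-state error probabilities of diffusion detectors as the step-size $\mu$ vanishes. Their theorem has relative error $o(1)$. It requires a fixed network and i.i.d. non-lattice data with an everywhere finite moment generating function. We extend it to random networks and Markov-modulated data, with no arithmetic assumption and with exponential moments on an interval only. We also replace the $o(1)$ term by a complete expansion. Suitably truncated, the expansion has relative error $O(e^{-c/\mu})$, uniformly from the mean into the large deviations range.

The network must satisfy one condition, which limits how much a long disconnection can help in producing an error. For networks with failing links we also determine what happens when this condition breaks down. Below an explicit critical threshold, all agents share one error exponent and have prefactors of order $\sqrt\mu$. Above it, an agent whose isolation is a most likely cut of the network errs exponentially more often than any agent without this property. We find the exact asymptotics of such an agent, in which the factor $\sqrt\mu$ disappears.

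## I. Introduction and Motivation

A diffusion detector with constant step-size gradually forgets old observations, which lets it follow a changing state of nature. The cost of forgetting is an error probability that stays positive in steady state. Over a fixed network this probability decays exponentially in $1/\mu$, with the same exponent at every agent [2]. The differences between agents lie in the sub-exponential terms, which were obtained in [1, Theorem 3].

That result leaves three questions.

1. Communication links fail, and observations have memory. Do exact asymptotics survive when the combination weights are random and the data are correlated in time?
2. Quantized statistics are often lattice variables. Does the formula hold for them? This is left open in [1, Remark V].
3. How small can the approximation error be made? Can one formula serve both near the mean and in the tail?

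We answer the second and third questions in a model that includes random weights and correlated data. The first has a two-part answer. The form of the asymptotics persists over a range of thresholds, with a new constant. Beyond that range it can change completely, because the most likely cause of an error becomes a long loss of connectivity.

### A. Related Work

The closest work is [1]. Error exponents for adaptive detection and adaptive social learning appear in [2], [3], and a one-bit messaging scheme is studied in [4]. For non-adaptive algorithms, the constant-factor loss due to decentralization is bounded in [5]. Its optimal value is computed in [6], for fixed graphs and independent data.

For non-adaptive algorithms over random networks, Bajović and coauthors identified the role of the most likely cut [7] and the effect of node isolation on error exponents [8]. The mechanism behind our Theorem 3 is the adaptive counterpart of theirs. Those works concern exponents and do not give prefactors.

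Exact asymptotics for ordinary sums go back to Bahadur and Rao [9] and extend to Markov chains [10]. Higher-order terms for such sums require arithmetic conditions and may fail to exist [11]. For discounted i.i.d. sums, local theorems in the Cramér zone appear in [12]. Recent work on constant step-size stochastic approximation gives Gaussian approximations and tail bounds [13], [14]. We know of no earlier exact asymptotics for adaptive detection over random networks.

Several of our tools are borrowed. We use the spectral method for transfer operators [15], [16], and Ruelle's idea of shrinking the essential spectrum by working with smoother functions [17]. Our analysis of slowly varying operator products is an adiabatic argument, based on a graph transform. Discrete adiabatic theorems appear in [18], exponential estimates in [19], and geometric phases of generating functions in [20]. The uniform tail formula is of Lugannani–Rice type [21].

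### B. Summary of Main Result

Let $y^\star_{k,\mu}$ be the steady-state output of agent $k$. Theorem 2 gives

$$
\mathbb P[y^\star_{k,\mu}>\gamma]=K_k(\theta)\,e^{\Phi(\gamma)/2}\sqrt{\frac{\mu}{2\pi\theta^2\phi''(\theta)}}\;e^{-\Phi(\gamma)/\mu}\Big[\sum_{j<N}c_{k,j}\mu^j+O(e^{-c/\mu})\Big],
$$

where $c_{k,0}=1$ and $N$ is proportional to $1/\mu$. The function $\phi$ is the limiting logarithmic moment generating function (LMGF), $\Phi$ is its Legendre transform, and $\phi'(\theta)=\gamma$. The constant $K_k$ describes the position of agent $k$ in the random network. A companion formula remains valid as $\gamma$ approaches the mean.

Theorem 3 treats link failures at every threshold. Call an agent *critical* if its isolation is a most likely cut. For such an agent there is an explicit $\gamma_c$ such that

$$
\mathbb P[y^\star_{k,\mu}>\gamma]\sim
\begin{cases}
C_k(\gamma)\sqrt\mu\;e^{-\Phi(\gamma)/\mu},&\gamma<\gamma_c,\\
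C_k(\gamma)\,e^{-\Phi_{\rm iso}(\gamma)/\mu},&\gamma\ge\gamma_c .
\end{cases}
$$

The constants are explicit, and $\Phi_{\rm iso}<\Phi$ above $\gamma_c$.

**Notation.** We write $\lambda=1-\mu$ and $h=-\ln\lambda$. The set $\Delta$ is the simplex of probability row vectors, with vertices $e_k$. The standard normal tail is $Q$, and $f\sim g$ means $f/g\to1$ as $\mu\to0$. The positive constants $c,C$ may change from line to line. They never depend on $\mu$ or on a truncation order $N$.

## II. Problem Formulation

### A. Diffusion Strategy

The states of $S$ agents form a column vector that obeys the adapt-then-combine rule

$$
y(n)=A(n)\big[(1-\mu)y(n-1)+\mu x(n)\big]. \tag{1}
$$

Here $x(n)$ collects the local statistics and $A(n)$ is a random right-stochastic matrix.

**Assumption 1.** There is a stationary, irreducible, aperiodic Markov chain $s(n)$ on a finite set $\Sigma$, with stationary law $\pi$. Given this chain, the pairs $(A(n),x(n))$ are independent, and the law of the $n$-th pair depends only on $s(n)$. Every entry of $A(n)x(n)$ has a finite moment generating function on an open interval $\mathcal J\ni0$.

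The agents may have different and mutually dependent statistics, and $A(n)$ may depend on $x(n)$.

### B. Steady-State Distribution

Index time backward by setting $s_i=s(-i)$, $A_i=A(-i)$ and $\xi_i=A(-i)x(-i)$. The reversed chain is again irreducible and aperiodic. Let $\mathbb E_s$ denote expectation given $s_0=s$, and put

$$
B_0=I,\qquad B_n=A_1\cdots A_n,\qquad Z_n=\sum_{i=1}^nB_{i-1}\xi_i .
$$

The series

$$
y^\star_\mu=\mu\sum_{i\ge1}\lambda^{i-1}B_{i-1}\xi_i \tag{2}
$$

converges almost surely and has the stationary law of (1). Two solutions of (1) approach each other at rate $\lambda^n$, so $y(n)$ converges in distribution to (2).

We measure mixing by the Dobrushin coefficient

$$
\tau(B)=\tfrac12\max_{k,\ell}\|e_kB-e_\ell B\|_1 .
$$

It is submultiplicative, and $\|vB\|_1\le\tau(B)\|v\|_1$ whenever the entries of $v$ sum to zero. The event $\tau(B_n)=1$ means that two agents have no common source of information $n$ steps back.

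### C. The Inference Problem

Agent $k$ chooses $\mathcal H_1$ when its state exceeds $\gamma$. Its steady-state errors are $\mathbb P_0[y^\star_{k,\mu}>\gamma]$ and $\mathbb P_1[y^\star_{k,\mu}\le\gamma]$. We fix one hypothesis and study the upper tail. All results hold with either $>$ or $\ge$, so the lower tail follows on replacing $x$ by $-x$.

## III. Main Theorems

The statements use the following quantities. Their properties are established in Theorem 1, which is stated and proved in Appendix A.

- *Growth rates.* For $t\in\mathcal J$, let

$$
\Lambda(t)=\lim_{n\to\infty}\frac1n\ln\max_{s\in\Sigma,\,b\in\Delta}\mathbb E_s\big[e^{tbZ_n}\big],
$$

$$
\Lambda_*(t)=\lim_{n\to\infty}\frac1n\ln\max_{s\in\Sigma,\,b\in\Delta}\mathbb E_s\big[e^{tbZ_n};\,\tau(B_n)=1\big].
$$

  Both limits exist by submultiplicativity, and each equals the infimum over $n$. The function $\Lambda$ is finite and convex, and $-\infty\le\Lambda_*\le\Lambda$.

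- *Transfer operator.* For $\operatorname{Re}z\in\mathcal J$ and functions $f$ on $\Sigma\times\Delta$, let

$$
L_zf(s,b)=\mathbb E_s\big[e^{zb\xi_1}f(s_1,bA_1)\big].
$$

- *Limiting LMGF and rate function.* Let $\phi(t)=\int_0^t\Lambda(v)\,dv/v$. For $\gamma=\phi'(\theta)$, let $\Phi(\gamma)=\gamma\theta-\phi(\theta)$.

**Assumption 2.** The number $T\in\mathcal J$ is positive, $\Lambda$ is not linear on $[0,T]$, and

$$
\Lambda_*(t)<\Lambda(t)\qquad\text{for all }t\in[0,T]. \tag{3}
$$

Under this assumption $\phi''>0$ on $[0,T]$. Moreover, there are a positive function $r_t$ and a probability measure $\nu_t$ such that $e^{-n\Lambda(t)}L_t^nf\to\nu_t(f)\,r_t$ for smooth $f$. Writing $r_t'=\partial_tr_t$, we define the *network constant*

$$
\boxed{K_k(\theta)=\exp\Big(-\int_0^\theta\nu_t(r_t')\,dt\Big)\sum_{s\in\Sigma}\pi(s)\,r_\theta(s,e_k).} \tag{4}
$$

**Theorem 2 (Complete asymptotics over random networks).** *Let Assumptions 1 and 2 hold. For $\theta\in(0,T]$ put $\gamma=\phi'(\theta)$, $\Phi=\Phi(\gamma)$, and*

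$$
\mathscr P_{k,\mu}(\gamma)=K_k(\theta)\,e^{\Phi/2}\sqrt{\frac{\mu}{2\pi\theta^2\phi''(\theta)}}\;e^{-\Phi/\mu}.
$$

*There are coefficients $c_{k,j}(\theta)$, with $c_{k,0}=1$, and $d_{k,j}(\theta)$ with the following properties.*

*i) For each $\theta_0\in(0,T]$ there are $C,\mu_0$ such that, for all $\theta\in[\theta_0,T]$, $\mu\le\mu_0$ and $N\ge0$,*

$$
\boxed{\Big|\frac{\mathbb P[y^\star_{k,\mu}>\gamma]}{\mathscr P_{k,\mu}(\gamma)}-\sum_{j<N}c_{k,j}(\theta)\mu^j\Big|\le C^{N+1}N!\,\mu^N.} \tag{5}
$$

*ii) There are $C,\mu_0$ such that, for all $\theta\in(0,T]$, $\mu\le\mu_0$ and $N\ge0$,*

$$
\mathbb P[y^\star_{k,\mu}>\gamma]=Q\big(\sqrt{2\Phi/\mu}\big)+\sqrt{\frac{\mu}{2\pi}}\,e^{-\Phi/\mu}\Big[\sum_{j<N}d_{k,j}(\theta)\mu^j+\mathcal R_N\Big], \tag{6}
$$

*where $|\mathcal R_N|\le C^{N+1}N!\,\mu^N$ and*

$$
d_{k,0}(\theta)=\frac{K_k(\theta)e^{\Phi/2}}{\theta\sqrt{\phi''(\theta)}}-\frac1{\sqrt{2\Phi}}.
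$$

*iii) With $N=\lfloor1/(eC\mu)\rfloor$, each approximation has relative error $O(e^{-c/\mu})$, uniformly over its range of $\theta$.*

*Proof:* See Appendix B. $\square$

**Remark I.** Suppose that $\tau(B_n)<1$ almost surely for some $n$. Then $\Lambda_*=-\infty$, and (3) holds throughout $\mathcal J$. This covers every fixed network allowed in [1], so Theorem 2 contains [1, Theorem 3]. It also settles the lattice question: no correction is needed at any order.

**Remark II.** Suppose only that $\tau(B_n)<1$ with positive probability for some $n$. Irreducibility and aperiodicity give $\max_s\mathbb P_s[\tau(B_{n'})=1]<1$ for some $n'$. By continuity, (3) then holds for all small $T$.

**Remark III.** The series in (5) need not converge. For one agent with standard normal data, the probability is $Q(\gamma\sqrt{(2-\mu)/\mu})$. Up to analytic changes, its expansion is the divergent series of Mills' ratio.

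We now cross the boundary of (3), in the usual model of link failures.

**Assumption 3.** There are $S\ge2$ agents. The statistics are i.i.d. over time and space and non-degenerate, with LMGF $\psi$ finite on $\mathbb R$. The matrices $A(n)$ are i.i.d. and independent of the data. They take finitely many values, each doubly stochastic with positive diagonal. For a nonempty proper set $\mathcal C$ of agents, let

$$
q_{\mathcal C}=\mathbb P\big[a_{k,\ell}(n)=0\text{ for all }k\in\mathcal C,\ \ell\notin\mathcal C\big].
$$

The number $q=\max_{\mathcal C}q_{\mathcal C}$ lies in $(0,1)$.

Agent $k$ is *critical* if $q_{\{k\}}=q$. Put $p=(1/S,\dots,1/S)$ and

$$
\Psi(v)=\sum_\ell\psi(v_\ell),\qquad \bar\psi(t)=\Psi(tp),\qquad D(t)=\psi(t)-\bar\psi(t).
$$

We have $D(0)=0$ and $D'(t)=\psi'(t)-\psi'(t/S)>0$ for $t>0$. Let $t_c$ solve

$$
D(t_c)=\ln(1/q), \tag{7}
$$

with $t_c=\infty$ if there is no solution. Finally, define

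$$
f_{\rm iso}=\max\{\bar\psi,\ \psi+\ln q\},\qquad \phi_{\rm iso}(t)=\int_0^tf_{\rm iso}(v)\frac{dv}v,
$$

$$
\mathcal E_k(t)=\exp\sum_{i\ge1}\big[\Psi(te_kB_i)-\bar\psi(t)\big].
$$

Every $\gamma$ strictly between the mean and the essential supremum of the local statistic equals $\phi_{\rm iso}'(\theta)$ for exactly one $\theta>0$. Write $\Phi_{\rm iso}=\gamma\theta-\phi_{\rm iso}(\theta)$. When $t_c$ is finite, the critical threshold is $\gamma_c=\bar\psi(t_c)/t_c$.

**Theorem 3 (The isolation transition).** *Let Assumption 3 hold, and let $\gamma=\phi_{\rm iso}'(\theta)$ with $\theta>0$.*

*i) If $\theta<t_c$, then Theorem 2 applies to every agent, with $\Lambda=\bar\psi$ and $K_k(\theta)=\mathbb E[\mathcal E_k(\theta)]$.*

*ii) If $\theta\ge t_c$ and agent $k$ is critical, then*

$$
\boxed{\mathbb P[y^\star_{k,\mu}>\gamma]\sim\varepsilon_\theta\,\frac{H_k\,e^{\Phi_{\rm iso}/2}}{\sqrt{d\,V}}\;e^{-\Phi_{\rm iso}/\mu}.} \tag{8}
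$$

*Here $\varepsilon_\theta=1$ for $\theta>t_c$ and $\varepsilon_{t_c}=1/2$, while*

$$
d=t_cD'(t_c),\qquad V=\theta\psi'(\theta)-\psi(\theta)-\ln q,\qquad H_k=\mathbb E\big[\mathcal E_k(t_c);\,e_kA_1\ne e_k\big]\in(0,\infty).
$$

*iii) If $\theta>t_c$ and agent $k$ is not critical, then $\mathbb P[y^\star_{k,\mu}>\gamma]\le Ce^{-(\Phi_{\rm iso}+c)/\mu}$.*

*Proof:* See Appendix C. $\square$

**Remark IV.** For $\theta>t_c$ we have $\phi_{\rm iso}(\theta)>\int_0^\theta\bar\psi(v)\,dv/v$. Hence $\Phi_{\rm iso}$ is strictly below the exponent of a reliable network. The proof shows that an error at a critical agent is then typically preceded by about $\mu^{-1}\ln(\theta/t_c)$ steps of isolation. The length of this period fluctuates on the scale $\mu^{-1/2}$, which cancels the usual factor $\sqrt\mu$.

**Remark V.** When a critical agent exists, (8) shows that condition (3) cannot be omitted from Theorem 2. For non-critical agents above the transition we prove only the bound in iii), and their exact asymptotics remain open.

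## IV. Illustrative Cases

### A. Fixed Networks

Let $A$ be fixed with $A^n\to\mathbf 1p$, and let the vectors $x(n)$ be i.i.d. with joint LMGF $\Psi$. Since $pA=p$, we have $L_tf(p)=e^{\Psi(tp)}f(p)$. Thus $\Lambda(t)=\Psi(tp)$, $\nu_t$ is the point mass at $p$, and $r_t(p)=1$. The integral in (4) vanishes, leaving

$$
K_k(\theta)=\exp\sum_{i\ge1}\big[\Psi(\theta e_kA^i)-\Psi(\theta p)\big].
$$

By Theorem 1 ii), the correction $\epsilon_{k,\mu}$ of [1], which is only shown there to be $O(\mu)$, satisfies

$$
\epsilon_{k,\mu}(\theta)/\mu\to-\Phi/2-\ln K_k(\theta).
$$

### B. Data with Memory

Take one agent, with $x(n)=f(s(n))$ and a reversible chain. Then $L_t$ is self-adjoint for the weights $\pi e^{tf}$. Consequently $\nu_t=\pi e^{tf}r_t/W(t)$, where $W(t)=\sum_s\pi e^{tf}r_t^2$, and $\Lambda'=\sum_s\pi fe^{tf}r_t^2/W$. Differentiating $W$ gives $\nu_t(r_t')=\frac12(\ln W-\Lambda)'$.

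The normalization $\nu_t(1)=1$ and stationarity give $W=e^{\Lambda}\pi(r_t)$. Therefore

$$
K(\theta)=\sqrt{\pi(r_\theta)} .
$$

The corresponding constant for an undiscounted sum is $\pi(r_\theta)$. For reversible data, the integral in (4) replaces it by its square root.

### C. A Ring with Failing Links

Let each link of a ring fail independently with probability $p_{\rm f}$, and use Metropolis weights on the active graph. Then $q=p_{\rm f}^2$ and every agent is critical, so Theorem 3 gives exact asymptotics for all agents at all thresholds. For standard normal data,

$$
t_c^2=\frac{2S\ln(1/q)}{S-1},\qquad\gamma_c=\frac{t_c}{2S}.
$$

Below $\gamma_c$ the exponent is $S\gamma^2$. Above it,

$$
\theta=\gamma+\sqrt{\gamma^2+2\ln(1/q)},\qquad\Phi_{\rm iso}=\frac{\theta^2}4+\Big(\ln\frac\theta{t_c}-\frac12\Big)\ln\frac1q .
$$

For fixed $\gamma>0$, this exponent stays bounded as the ring grows. With reliable links it would grow linearly in $S$.

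## Appendix A

Appendix C needs a slightly more general state space. Let $\mathcal X\subseteq\Delta$ be a convex polytope with nonempty interior in $\Delta$, such that $\mathcal XA_1\subseteq\mathcal X$ almost surely. In this appendix $\Lambda$, $\Lambda_*$, $L_z$ and Assumption 2 refer to $\mathcal X$. Theorem 2 uses $\mathcal X=\Delta$.

Let $\mathcal B=C^m(\Sigma\times\mathcal X)$, with derivatives taken along zero-sum directions measured in the $\ell^1$ norm. Let $\Omega_\delta=\{z\in\mathbb C:\operatorname{dist}(z,[0,T])<\delta\}$. This set is convex and contains $0$. Let $\mathscr H_\delta$ be the space of bounded analytic functions on it.

A Banach-valued function $f$ on $(0,\mu_0]$ is *Gevrey* if there are coefficients $f_j$ such that

$$
\rho_N(f):=\sup_\mu\mu^{-N}\Big\|f(\mu)-\sum_{j<N}f_j\mu^j\Big\|\le C^{N+1}N!\qquad(N\ge0).
$$

Define $M_\mu(z)(s,b)=\mathbb E_s\exp(zby^\star_\mu/\mu)$.

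**Theorem 1 (Properties of the steady-state generating function).** *Under Assumptions 1 and 2, there are $m,\delta,\mu_0$ and $\kappa<1$ such that the following hold.*

*i) The function $\Lambda$ extends analytically to $\Omega_{4\delta}$, where*

$$
e^{-\Lambda(z)}L_z=r_z\otimes\nu_z+R_z,\qquad\|R_z^n\|\le C\kappa^n .
$$

*Here $r_z\in\mathcal B$ and $\nu_z\in\mathcal B^*$ are bounded and analytic, $\nu_z(1)=\nu_z(r_z)=1$, $R_zr_z=0$, $\nu_zR_z=0$ and $r_0=1$. For $t\in[0,T]$, $r_t$ is positive, $\nu_t$ is a probability measure, and $\phi''(t)>0$.*

*ii) We have $M_\mu(z)=e^{\phi(z)/\mu}G_\mu(z)$, where $G_\mu$ is Gevrey with values in the bounded analytic maps $\Omega_\delta\to\mathcal B$. Its leading coefficient is*

$$
G_0(z)=\exp\Big(\frac{\Lambda(z)-\phi(z)}2-\int_0^z\nu_v(r_v')\,dv\Big)r_z .
$$

*iii) For $t\in[0,T]$, all real $v$ and $\mu\le\mu_0$, pointwise on $\Sigma\times\mathcal X$,*

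$$
|M_\mu(t+\mathrm iv)|\le Ce^{-c\min(v^2,1)/\mu}M_\mu(t).
$$

We first collect some elementary facts about Gevrey functions. Take $\mu_0\le1/4$ throughout.

**Lemma 1.** *a) Sums, bounded bilinear products and exponentials of Gevrey functions are Gevrey. If $f$ is Gevrey, so is $(f-f_0)/\mu$. A function that is $O(e^{-c/\mu})$, or that is Gevrey in $h$, is Gevrey in $\mu$.*

*b) For $n\ge1$, let $f^{(n)}$ be analytic for $|\mu|<c/n$, and bounded by $C\kappa^n$ on this disc and on $(0,\mu_0]$, where $\kappa<1$. Then $\sum_nf^{(n)}$ is Gevrey.*

*c) The operator $\mathcal W_\mu g(z)=\mu\sum_{i\ge0}g(\lambda^iz)$, from $\{g\in\mathscr H_{2\delta}:g(0)=0\}$ to $\mathscr H_\delta$, is Gevrey. With $\mathcal Ig(z)=\int_0^zg(v)\,dv/v$,*

$$
\mathcal W_\mu g=\mathcal Ig+\tfrac\mu2(g-\mathcal Ig)+O(\mu^2\|g\|).
$$

*Proof.* a) Put $|f|_\epsilon=\sum_N\epsilon^N\rho_N(f)/N!$. Being Gevrey means that this is finite for some $\epsilon>0$. Since $\|f_j\|\le\rho_j(f)$, expanding one factor at a time gives

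$$
\rho_N(fg)\le\sum_{j=0}^N\rho_j(f)\rho_{N-j}(g).
$$

Hence $|fg|_\epsilon\le|f|_\epsilon|g|_\epsilon$, up to the norm of the bilinear map. The norm $|\cdot|_\epsilon$ is countably subadditive, which handles exponentials.

The next two claims follow from $(N+1)!\le2^NN!$ and $e^{-c/\mu}\le N!(\mu/c)^N$. For the last, note that $h\le2\mu$, and that $|h|\le1$ for complex $|\mu|\le1/2$. The $N$-th Taylor remainder of each power $h^j$ is thus at most $2(2\mu)^N$. Substitute these expansions into the expansion in $h$.

b) Apply Cauchy's estimates, treating $\mu\le c/(2n)$ and $\mu>c/(2n)$ separately. They give $\rho_N(f^{(n)})\le3C\kappa^n(2n/c)^N$. Thus $|f^{(n)}|_\epsilon\le3C\kappa^ne^{2\epsilon n/c}$, which is summable for small $\epsilon$.

c) Schwarz's lemma gives $|g(z)|\le C\|g\||z|$. For $z\in\Omega_\delta$, the function $F(u)=g(e^{-u}z)$ is analytic within a fixed distance of $[0,\infty)$. Therefore $|F^{(N)}(u)|\le C^{N+1}N!\|g\|e^{-u}$ for $u\ge0$. With Bernoulli numbers $\mathsf B_n$ and $\mathsf B_1=-1/2$, the Euler–Maclaurin formula gives, for $N\ge1$,

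$$
\Big|h\sum_{i\ge0}F(ih)-\int_0^\infty F+\sum_{n=1}^{N-1}\frac{\mathsf B_n}{n!}h^nF^{(n-1)}(0)\Big|\le2h^N\int_0^\infty|F^{(N)}|.
$$

Multiply by the analytic function $\mu/h=1-\mu/2+O(\mu^2)$ and use a). $\square$

*Proof of Theorem 1.*

**Step 1: Quasi-compactness.** The random operator $f\mapsto e^{zb\xi_1}f(s_1,bA_1)$ has norm at most

$$
C(1+|z|\|\xi_1\|_\infty)^m\max_\ell e^{(\operatorname{Re}z)\xi_{1,\ell}} .
$$

This is locally dominated by an integrable variable, so $L_z$ is analytic on the strip $\operatorname{Re}z\in\mathcal J$. Put

$$
a_{n,m}(t)=\max_{s,b}\mathbb E_s\big[\tau(B_n)^me^{tbZ_n}\big].
$$

This sequence is submultiplicative in $n$. By convexity, the maximum is attained among the finitely many vertices of $\mathcal X$. As $m\to\infty$, it therefore decreases to the maximum appearing in $\Lambda_*$.

By (3), each $t\in[0,T]$ admits $n,m$ with $a_{n,m}(t)<e^{n\Lambda(t)}$. This inequality is open in $t$ and persists when $m$ increases. Compactness gives a single $m\ge1$ such that

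$$
\lim_{n\to\infty}a_{n,m}(t)^{1/n}<e^{\Lambda(t)}\qquad(0\le t\le T). \tag{9}
$$

Differentiating $L_t^nf(s,b)=\mathbb E_s[e^{tbZ_n}f(s_n,bB_n)]$ with respect to $b$ gives

$$
\|L_t^nf\|_{C^m}\le a_{n,m}(t)\|f\|_{C^m}+C_n\|f\|_{C^{m-1}} .
$$

We use Hennion's theorem [15]. It states that if a bounded operator satisfies $\|\mathsf L^nf\|\le a_n\|f\|+C_n|f|$, and the unit ball is totally bounded in the second norm $|\cdot|$, then its essential spectral radius is at most $\liminf a_n^{1/n}$. By (9) and the Arzelà–Ascoli theorem, $\mathsf L=e^{-\Lambda(t)}L_t$ has essential spectral radius less than one.

**Step 2: The dominant eigenvalue.** We have $\|\mathsf L^n1\|_\infty^{1/n}\to1$ and $|\mathsf L^nf|\le\|f\|_\infty\mathsf L^n1$. Hence the spectral radius is one, and the spectrum on the unit circle is a finite nonempty set of poles of the resolvent. Let $n_0$ be their largest order. The pointwise inequality

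$$
|(\zeta-\mathsf L)^{-1}f|\le\|f\|_\infty(|\zeta|-\mathsf L)^{-1}1\qquad(|\zeta|>1)
$$

shows that $r=\lim_{u\downarrow1}(u-1)^{n_0}(u-\mathsf L)^{-1}1$ is nonzero. Clearly $r\ge0$ and $\mathsf Lr=r$.

By Hölder's inequality, $r(s,\cdot)$ is log-convex, being a limit of positive mixtures of exponentials of linear functions. If it vanishes at one point, log-convexity and continuity make it vanish on all of $\mathcal X$. The equation $\mathsf Lr=r$ then produces a zero at each successor of $s$. Irreducibility would force $r=0$. Thus $r>0$. It follows that $\mathsf L^n$ is bounded in the supremum norm, so the eigenvalues on the unit circle are semisimple.

Next, $L_0^ng$ converges uniformly to a constant for each continuous $g$. To see this, couple two copies of the chain so that, once they meet, they share all later states and pairs $(A_i,\xi_i)$. They meet by time $n$ with probability tending to one. On that event, their row vectors at time $2n$ differ by at most $2\tau(A_{n+1}\cdots A_{2n})$. This tends to zero in probability, by (9) at $t=0$. So the oscillation of $L_0^ng$ vanishes. Its real and imaginary parts have monotone maxima and minima, which gives convergence.

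Now suppose $\mathsf L(rg)=\zeta rg$, with $|\zeta|=1$ and $g\neq0$. Then $\zeta g(s,b)$ is an average of $g(s_1,bA_1)$ with almost surely positive weights. At a maximizer of $|g|$, this forces $g(s_1,bA_1)=\zeta g(s,b)$ almost surely. Iterating gives $L_0^ng=\zeta^ng$ at that point, and convergence forces $\zeta=1$.

We may now take $g$ real. The same argument gives $L_0^ng=\max g$ at a maximizer of $g$, and $L_0^ng=\min g$ at a minimizer. Hence $g$ is constant.

So $1$ is a simple and strictly dominant eigenvalue. Its projector is a limit of positive operators, and can be written as $r_t\otimes\nu_t$ with $r_t>0$ and $\nu_t$ a probability measure. Analytic perturbation of a simple isolated eigenvalue [16, Ch. VII] extends the decomposition to a disc around each $t$. The extensions agree on overlaps because the eigenvalue is dominant. Compactness gives the decomposition in i), with $r_z$ the projection of $1$.

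It remains to check $\phi''>0$. The bound $|L_z^nf|\le L_{\operatorname{Re}z}^n|f|$ gives $\operatorname{Re}\Lambda(z)\le\Lambda(\operatorname{Re}z)$ near $0$. Since $\Lambda$ is not linear,

$$
\Lambda(z)=\Lambda'(0)z+az^n+O(z^{n+1})\qquad\text{with }a\ne0,\ n\ge2 .
$$

If $n\ge3$, some $\alpha\notin\pi\mathbb Z$ satisfies $ae^{\mathrm in\alpha}=|a|$. Taking $z=\epsilon e^{\mathrm i\alpha}$ and $\epsilon\downarrow0$ gives $|a|\le a\cos^n\alpha$, which is impossible. Thus $\Lambda''(0)>0$, and $\phi''(t)=\int_0^1u\Lambda''(ut)\,du>0$. This proves i).

**Step 3: An invariant direction.** Fix $\kappa_1\in(\kappa,1)$, and introduce the uniformly equivalent norms

$$
\|f\|_z=\sum_{n\ge0}\kappa_1^{-n}\|R_z^nf\| .
$$

They satisfy $\|R_zf\|_z\le\kappa_1\|f\|_z$. By Cauchy's estimates, $\|f\|_z\le(1+C|z-z'|)\|f\|_{z'}$ on $\Omega_{3\delta}$. Define

$$
\mathcal K_z=\{U:\nu_z(U)=1,\ \|U-r_z\|_z\le1\},\qquad\Gamma_zU=\frac{e^{-\Lambda(z)}L_zU}{\nu_z(U)}=r_z+\frac{R_zU}{\nu_z(U)} .
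$$

Let $|z-z'|\le\epsilon$ and $U,\tilde U\in\mathcal K_{z'}$. Then

$$
\nu_z(U)=1+O(\epsilon),\qquad\nu_z(U-\tilde U)=O(\epsilon\|U-\tilde U\|),\qquad R_zU=R_{z'}(U-r_{z'})+O(\epsilon).
$$

For small $\epsilon$ it follows that

$$
\|\Gamma_zU-r_z\|_z\le\kappa_1\|U-r_{z'}\|_{z'}+C\epsilon,\qquad\|\Gamma_zU-\Gamma_z\tilde U\|_z\le(\kappa_1+C\epsilon)\|U-\tilde U\|_{z'}. \tag{10}
$$

Thus $\Gamma_z$ maps $\mathcal K_{z'}$ into $\mathcal K_z$ and contracts by a fixed factor $\kappa_2<1$.

For $z\in\Omega_{2\delta}$, set

$$
U_n(z)=\Gamma_z\Gamma_{\lambda z}\cdots\Gamma_{\lambda^{n-1}z}\,r_{\lambda^nz},\qquad g_n(z)=\ln\nu_z(U_n(\lambda z)),
$$

using the principal logarithm. The points $\lambda^iz$, $i\le n+2$, lie in $\Omega_{3\delta}$, and consecutive ones differ by $O(|\mu|)$. This holds for real $\mu\in(0,\mu_0]$, and also for complex $|\mu|<c/(n+2)$ if $c$ is small. On both sets, (10) gives

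$$
\|U_{n+1}-U_n\|+|g_{n+1}-g_n|\le C\kappa_2^n,\qquad U_n(z)=r_z+O(|\mu|).
$$

These functions are analytic in $z$, and in $\mu$ on the disc. By Lemma 1 b), their limits $U$ and $g$ are Gevrey. They satisfy $U(0)=1$, $g(0)=0$ and

$$
L_zU(\lambda z)=e^{\Lambda(z)+g(z)}U(z). \tag{11}
$$

Moreover, $\nu_z(U(\lambda z))-1=(\nu_z-\nu_{\lambda z})(U(\lambda z))$, and $\nu_z'(r_z)=-\nu_z(r_z')$. Therefore

$$
g(z)=-\mu z\,\nu_z(r_z')+O(\mu^2). \tag{12}
$$

**Step 4: Proof of ii).** Fix $\mu$. The function $L_zL_{\lambda z}\cdots L_{\lambda^{n-1}z}1$ is the generating function of the $n$-term partial sum of $by^\star_\mu/\mu$. In the supremum norm, the operator product is bounded by $\prod_i(1+C\lambda^i)<\infty$. The same bound at a slightly larger real argument gives uniform integrability. Hence these functions converge to $M_\mu(z)$.

Iterate (11) and use $U(\lambda^nz)\to1$. We obtain

$$
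M_\mu(z)=\exp\big(\mu^{-1}\mathcal W_\mu(\Lambda+g)(z)\big)\,U(z).
$$

By Lemma 1 and (12), the function $\mu^{-1}[\mathcal W_\mu(\Lambda+g)-\phi]$ is Gevrey. Its leading coefficient is $(\Lambda-\phi)/2-\int_0^z\nu_v(r_v')\,dv$. Exponentiating and multiplying by $U$ proves ii).

**Step 5: Proof of iii).** For $|v|\le\delta_1$, with $\delta_1$ small, we have $\operatorname{Re}\phi(t+\mathrm iv)\le\phi(t)-cv^2$. Also $|G_\mu|\le C$, and $G_\mu(t)\ge c$ for small $\mu$. So ii) proves the claim in this range.

For $|v|>\delta_1$, choose $n$ with $\lambda^n|v|\in(\delta_1/2,\delta_1]$. The Markov property gives $M_\mu(z)=L_zM_\mu(\lambda z)$ on the whole strip. Consequently,

$$
\begin{aligned}
|M_\mu(t+\mathrm iv)|&\le L_t\cdots L_{\lambda^{n-1}t}\,\big|M_\mu(\lambda^n(t+\mathrm iv))\big|\\
&\le Ce^{-c/\mu}L_t\cdots L_{\lambda^{n-1}t}M_\mu(\lambda^nt)=Ce^{-c/\mu}M_\mu(t).
\end{aligned}
$$

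This is the step that makes an arithmetic assumption unnecessary. $\square$

## Appendix B

**Lemma 2 (Truncated inversion).** *Let $P$ be a finite positive measure on $\mathbb R$ with transform $\mathcal M(z)=\int e^{zy}P(dy)$. Let $0<\theta\le T_0$ and $\mathcal M(\theta)<\infty$. Suppose that*

$$
|\mathcal M(\theta+\mathrm iv)|\le C_0e^{-c_0\min(v^2,1)/\mu}\mathcal M(\theta)\qquad(v\in\mathbb R).
$$

*For $0<\rho\le1$, both $P((a,\infty))$ and $P([a,\infty))$ equal*

$$
\frac1{2\pi\mathrm i}\int_{\theta-\mathrm i\rho}^{\theta+\mathrm i\rho}\mathcal M(z)e^{-za}\frac{dz}z+O\big(\mathcal M(\theta)e^{-\theta a}e^{-c/\mu}\big).
$$

*The constants depend only on $C_0,c_0,\rho,T_0$.*

*Proof.* Put $\eta=e^{-1/\mu}$. Convolve $P$ with the uniform law on $[-\eta,0]$ and with the uniform law on $[0,\eta]$. The two resulting tails bracket both quantities in the statement. After multiplication by $e^{\theta a}$, these tails are continuous and integrable in $a$. With $z=\theta+\mathrm iv$ and $\chi(\zeta)=(e^\zeta-1)/\zeta$, Fourier inversion expresses them as the absolutely convergent integrals

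$$
\frac1{2\pi}\int_{\mathbb R}\mathcal M(z)e^{-za}\chi(\pm\eta z)\frac{dv}z .
$$

For $|v|>\rho$ we have $|\chi(\pm\eta z)|\le C\min\{1,1/(\eta|v|)\}$. This range contributes at most $C\mathcal M(\theta)e^{-\theta a}e^{-c_0\rho^2/\mu}(1+1/\mu)$. For $|v|\le\rho$ we have $|\chi(\pm\eta z)-1|/|z|\le C\eta$, so $\chi$ may be replaced by $1$. $\square$

*Proof of Theorem 2.* Put $\bar G_\mu(z)=\sum_s\pi(s)G_\mu(z)(s,e_k)$. The generating function of $y^\star_{k,\mu}/\mu$ is $e^{\phi/\mu}\bar G_\mu$, so $\bar G_\mu(0)=1$. Since $\Lambda(\theta)=\gamma\theta$, we have $\bar G_0(\theta)=e^{\Phi/2}K_k(\theta)$. For any small fixed $\rho'$, Theorem 1 and Lemma 2 give

$$
\mathbb P[y^\star_{k,\mu}>\gamma]=\frac1{2\pi\mathrm i}\int_{\theta-\mathrm i\rho'}^{\theta+\mathrm i\rho'}e^{(\phi(z)-\gamma z)/\mu}\,\bar G_\mu(z)\frac{dz}z+O(e^{-(\Phi+c)/\mu}), \tag{13}
$$

uniformly in $\theta\in(0,T]$.

**A change of variable.** Shrink $\delta$ so that $c\le|\phi''|\le C$ and $|\arg\phi''|\le\pi/12$ on $\Omega_\delta$. Define

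$$
\zeta(z)=(z-\theta)\Big(2\int_0^1(1-u)\,\phi''(\theta+u(z-\theta))\,du\Big)^{1/2}.
$$

Then $\zeta^2/2=\phi(z)-\gamma z+\Phi$, and $\zeta(0)=-w$ with $w=\sqrt{2\Phi}$. The identity $\zeta\zeta'=\phi'(z)-\phi'(\theta)$ gives $|\arg\zeta'|\le\pi/8$ and $c\le|\zeta'|\le C$. Since $\Omega_\delta$ is convex, all difference quotients of $\zeta$ obey bounds of the same form. In particular, $\zeta$ is injective.

Fix $\rho\le\delta/2$. Uniformly in $\theta$, the image of the disc $|z-\theta|<\rho$ contains a disc $|\zeta|<\rho_1$. Choose $\rho'$ so that the segment in (13) maps into $|\zeta|\le\rho_1/2$. Its endpoints map to $\alpha\pm\mathrm i\beta$, where $|\alpha|\le\beta/2$ and $\beta\ge c$.

**The saddle-point functional.** For $F$ bounded and analytic on $|z-\theta|<\rho$, let

$$
\mathcal S_\mu F=\frac1{\mathrm i\sqrt{2\pi\mu}}\int_{\theta-\mathrm i\rho'}^{\theta+\mathrm i\rho'}e^{\zeta(z)^2/(2\mu)}F(z)\,dz .
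$$

We claim that $\mathcal S_\mu$ is Gevrey, uniformly in $\theta$, with leading coefficient $F\mapsto F(\theta)/\sqrt{\phi''(\theta)}$.

Put $\tilde F(\zeta)=F(z(\zeta))z'(\zeta)$. Deform the path in the $\zeta$-plane to $[-\mathrm i\beta,\mathrm i\beta]$ and two horizontal segments. On the latter $\operatorname{Re}\zeta^2\le-3\beta^2/4$, so

$$
\mathcal S_\mu F=\frac1{\sqrt{2\pi\mu}}\int_{-\beta}^\beta e^{-u^2/(2\mu)}\tilde F(\mathrm iu)\,du+O(e^{-c/\mu}\|F\|).
$$

By Cauchy's estimates, $\tilde F(\mathrm iu)\mathbb 1_{\{|u|\le\beta\}}$ differs from the Taylor polynomial of $\tilde F(\mathrm iu)$ of degree less than $2N$ by at most $C\|F\|(|u|/\beta)^{2N}$, for every real $u$. The Gaussian moment of order $2N$ is at most $2^NN!\mu^N$, and odd moments vanish. This proves the claim. The coefficients are $(-1)^j\tilde F^{(2j)}(0)/(2^jj!)$.

**Part i).** Take $\rho\le\theta_0/2$. The integral in (13) equals $\sqrt{\mu/2\pi}\,e^{-\Phi/\mu}\mathcal S_\mu[\bar G_\mu/z]$. By Lemma 1 a), the last factor is Gevrey, and it absorbs the remainder in (13). Its leading coefficient is $\bar G_0(\theta)/(\theta\sqrt{\phi''(\theta)})$, which is bounded away from zero. Dividing by it gives (5).

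**Part ii).** Take $\rho=\delta/2$, and let $\varkappa(z)=(\zeta(z)+w)/z$. This is a difference quotient of $\zeta$, so $c\le|\varkappa|\le C$ on $\Omega_\delta$. Hence

$$
F_\mu(z):=\frac{\bar G_\mu(z)}z-\frac{\zeta'(z)}{w+\zeta(z)}=\frac{\bar G_\mu(z)-1}z-\frac{\varkappa'(z)}{\varkappa(z)}
$$

is Gevrey in $\mathscr H_{\delta/2}$, uniformly in $\theta$. Its contribution to (13) is $\sqrt{\mu/2\pi}\,e^{-\Phi/\mu}\mathcal S_\mu F_\mu$. This gives the series in (6), with the stated $d_{k,0}$.

The remaining contribution is

$$
\frac1{2\pi\mathrm i}\int e^{(\zeta^2-w^2)/(2\mu)}\frac{d\zeta}{w+\zeta}.
$$

The path meets the real axis only at $0$, to the right of the pole. We may therefore deform it as before and extend it to the whole imaginary axis. On the added pieces $|w+\zeta|\ge\beta$, so the error is $O(e^{-(\Phi+c)/\mu})$. The full integral is the inversion formula for the normal tail $Q(w/\sqrt\mu)$. This proves (6).

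**Part iii).** For the stated $N$ we have $C^{N+1}N!\mu^N\le Ce^{-N}$. This settles (5). For (6) we also need

$$
\mathbb P[y^\star_{k,\mu}>\gamma]\ge c\sqrt\mu\,e^{-\Phi/\mu}.
$$

For small $\theta$, this follows from (6) with $N=0$ and the bound $Q(w/\sqrt\mu)\ge ce^{-\Phi/\mu}\sqrt\mu/(w+\sqrt\mu)$. For the remaining $\theta$, it follows from i). $\square$

## Appendix C

*Proof of Theorem 3.* Here $\phi(t)=\int_0^t\bar\psi(v)\,dv/v$ and $\omega(t)=\int_0^t\psi(v)\,dv/v$. Convexity gives $\bar\psi(t)\le\Psi(tb)\le\psi(t)$ for all $b\in\Delta$.

**Step 1: Below the transition.** Because the diagonals are positive, the support of a row of $B_n$ is a nondecreasing Markov chain of sets. It stays at a proper set with probability at most $q$, and it jumps at most $S-1$ times. If all rows have full support, then $\tau(B_n)<1$. Hence

$$
\mathbb P[\tau(B_n)=1]\le Cn^Sq^n. \tag{14}
$$

Conditioning on the matrices gives $\Lambda_*(t)\le\ln q+\psi(t)$, while $\Lambda\ge\bar\psi$. So Assumption 2 holds for every $T<t_c$.

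Since $pA_1=p$, we have $L_tf(p)=e^{\bar\psi(t)}f(p)$. It follows that $\Lambda=\bar\psi$, that $\nu_t$ is the point mass at $p$, and that $r_t(p)=1$. The integral in (4) vanishes. Monotone convergence gives

$$
r_t(b)=\mathbb E\exp\sum_{i\ge1}\big[\Psi(tbB_i)-\bar\psi(t)\big]. \tag{15}
$$

This proves i).

**Step 2: After the first contact.** From now on $\theta\ge t_c$. Let $\mathcal X=\{b\in\Delta:\max_\ell b_\ell\le1-\epsilon\}$. Double stochasticity makes this polytope invariant. For small $\epsilon$, it contains $p$ in its interior. It also contains every possible row of $A_1$ that is not a vertex of $\Delta$.

By strict convexity, $\psi_{\mathcal X}(t):=\max_{b\in\mathcal X}\Psi(tb)<\psi(t)$ for $t>0$. Therefore $\ln q+\psi_{\mathcal X}<\bar\psi$ on $[0,t_c]$, and hence on $[0,T]$ for some $T>t_c$. If $\theta>t_c$, take $T<\theta$. As in Step 1, Theorem 1 and (15) hold on $\mathcal X$ up to $T$, with $\Lambda=\bar\psi$.

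Let $Y=y^\star_{k,\mu}/\mu$. Let $\iota$ be the number of initial matrices $A_1,A_2,\dots$ whose $k$-th row is $e_k$, and put $\mathcal M_j(z)=\mathbb E[e^{zY};\iota=j]$. Writing $x$ for a local statistic, independence gives

$$
\mathcal M_j(z)=q_{\{k\}}^j\,\mathcal M_0(\lambda^jz)\prod_{i<j}\mathbb E\,e^{\lambda^izx}, \tag{16}
$$

$$
\mathcal M_0(z)=\mathbb E\big[e^{ze_k\xi_1}M_\mu(\lambda z)(e_kA_1);\,\iota=0\big].
$$

On $\{\iota=0\}$ the row $e_kA_1$ belongs to $\mathcal X$. Also $\phi(\lambda z)=\phi(z)-\mu\bar\psi(z)+O(\mu^2)$. So Theorem 1 gives, uniformly for $z$ near $[0,T]$,

$$
\mathcal M_0(z)=e^{\phi(z)/\mu}\big[e^{(\bar\psi(z)-\phi(z))/2}H(z)+O(\mu)\big], \tag{17}
$$

where

$$
H(z)=\mathbb E\big[e^{ze_k\xi_1-\bar\psi(z)}r_z(e_kA_1);\,\iota=0\big].
$$

This function is analytic, and $H(t_c)=H_k\in(0,\infty)$ by (15). The function $\mathcal M_0$ also inherits the bound in Theorem 1 iii) for real parts in $[0,T]$.

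**Step 3: Early reconnection is negligible.** Suppose $\theta>T$. We show that, uniformly for $t\in[T,\theta]$,

$$
\mathcal M_0(t)\le C\exp\Big(\sum_{i\ge0}f_{\rm iso}(\lambda^it)-c/\mu\Big). \tag{18}
$$

Fix a small $\eta>0$. By (14), there are $n,m$ with $\mathbb E\,\tau(B_n)^m<(qe^\eta)^n$. Submultiplicativity and Markov's inequality give $\mathbb P[\tau(B_j)>\eta]\le C_\eta(qe^\eta)^j$.

Let $\sigma$ be the first index with $\tau(B_\sigma)\le\eta$. On $\{\iota=0\}$, for $v\in[0,\theta]$, we have

$$
\Psi(ve_kB_i)\le\psi_{\mathcal X}(v)\quad(i\ge1),\qquad\Psi(ve_kB_i)\le\bar\psi(v)+C\eta v\quad(i\ge\sigma).
$$

The second bound uses $\|e_kB_i-p\|_1\le2\eta$. Summing over $\sigma=j+1$ gives

$$
\begin{aligned}
\mathcal M_0(t)&\le C_\eta e^{C\eta/\mu}\sum_{j\ge0}\exp\Big(\sum_{i<j}\big[\psi_{\mathcal X}(\lambda^it)+\ln q+\eta\big]+\sum_{i\ge j}\bar\psi(\lambda^it)\Big)\\
&\le C_\eta'e^{C\eta/\mu}\exp\sum_{i\ge0}f_\eta(\lambda^it),
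\end{aligned}
$$

where $f_\eta=\max\{\bar\psi,\ \psi_{\mathcal X}+\ln q+2\eta\}$.

For small $\eta$, compactness gives $f_\eta\le f_{\rm iso}$ on $[0,\theta]$. On $[(t_c+T)/2,T]$ the difference $f_{\rm iso}-f_\eta$ is bounded below by a positive constant independent of $\eta$. At least $c/\mu$ of the points $\lambda^it$ lie in that interval. Choosing $\eta$ small enough proves (18).

For any Lipschitz $f$ with $f(0)=0$, comparison of the sum with an integral gives

$$
\sum_{i\ge0}f(\lambda^it)=\frac1h\int_0^tf(v)\frac{dv}v+O(1),\qquad\frac1h=\frac1\mu-\frac12+O(\mu). \tag{19}
$$

By (16), (18) and (19), the $O(1/\mu)$ indices with $\lambda^j\theta>T$ contribute $O(e^{(\phi_{\rm iso}(\theta)-c)/\mu})$ to $\sum_j\mathcal M_j(\theta)$.

**Step 4: The dominant isolation time.** Define

$$
F(z,u)=\omega(z)-\omega(e^{-u}z)+u\ln q+\phi(e^{-u}z).
$$

For $\lambda^j\theta\le T$, equations (16), (17) and (19) give

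$$
\mathcal M_j(\theta)\le C\,(q_{\{k\}}/q)^j\,e^{F(\theta,jh)/h}. \tag{20}
$$

We have $\partial_uF(\theta,u)=D(e^{-u}\theta)+\ln q$. Thus $F(\theta,\cdot)$ is strictly concave. Its maximum is $\phi_{\rm iso}(\theta)$, attained at $u_*=\ln(\theta/t_c)$, where the second derivative is $-d$.

Chernoff's bound is $\mathbb P[Y\ge\gamma/\mu,\ \iota=j]\le\mathcal M_j(\theta)e^{-\theta\gamma/\mu}$. Together with Step 3 and (20), it shows that the indices with $|jh-u_*|>\epsilon$ contribute $O(e^{-(\Phi_{\rm iso}+c)/\mu})$, for any fixed $\epsilon>0$.

If $\theta>t_c$ and agent $k$ is not critical, take $\epsilon<u_*/2$. For the remaining indices, $(q_{\{k\}}/q)^j$ is exponentially small. This proves iii).

**Step 5: The prefactor.** Let agent $k$ be critical, and let $u=jh$ lie within a small $\epsilon$ of $u_*$. Here $\lambda^j$ is bounded below and $\lambda^j\theta<T$. By (16) and Step 2, Lemma 2 applies uniformly to the measures $\mathbb P[Y\in\cdot\,,\ \iota=j]$. The sum of its remainders is $O(e^{-(\Phi_{\rm iso}+c)/\mu})$.

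The function $\psi$ is analytic near $[0,\theta]$. Lemma 1 c), together with (16) and (17), gives for $z$ near $\theta$

$$
\mathcal M_j(z)=e^{F(z,u)/\mu}\Big[e^{(\psi(z)-D(e^{-u}z)-F(z,u))/2}H(e^{-u}z)+O(\mu)\Big].
$$

At $(\theta,u_*)$ the main term in the bracket equals $e^{\Phi_{\rm iso}/2}H_k$, because $\psi(\theta)+\ln q=\gamma\theta$. At the same point,

$$
F_z=\gamma,\qquad F_u=0,\qquad F_{uu}=-d,\qquad F_{zu}=d/\theta,\qquad F_{zz}=(V-d)/\theta^2 .
$$

Moreover $V-d>0$. Indeed, $t\psi'(t)-\psi(t)$ is increasing for $t>0$, and

$$
V-d=\big[t\psi'(t)-\psi(t)\big]_{t=t_c}^{t=\theta}+t_c\bar\psi'(t_c)-\bar\psi(t_c).
$$

In the inversion integrals, substitute $u=u_*+\sqrt\mu\,a$ and $z=\theta(1+\mathrm i\sqrt\mu\,v)$. On bounded sets of $(a,v)$, uniformly,

$$
\frac{F(z,u)-\gamma z+\Phi_{\rm iso}}\mu\longrightarrow-\frac{da^2}2+\mathrm i\,dav-\frac{(V-d)v^2}2 .
$$

By (20) and the bound inherited from Theorem 1 iii), the normalized integrands are dominated by $Ce^{-c(a^2+v^2)}$. The mesh in $a$ is $h/\sqrt\mu\sim\sqrt\mu$, and $dz/(2\pi\mathrm iz)\sim\sqrt\mu\,dv/(2\pi)$. The sum over $j$ is therefore a Riemann sum, and dominated convergence yields

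$$
e^{\Phi_{\rm iso}/\mu}\,\mathbb P[y^\star_{k,\mu}>\gamma]\longrightarrow\frac{H_ke^{\Phi_{\rm iso}/2}}{2\pi}\int\!\!\int_{\mathbb R}e^{-da^2/2+\mathrm i\,dav-(V-d)v^2/2}\,\mathrm dv\,\mathrm da .
$$

The variable $a$ ranges over $\mathbb R$ if $\theta>t_c$, and over $[0,\infty)$ if $\theta=t_c$. The inner integral equals

$$
\sqrt{\frac{2\pi}{V-d}}\,\exp\Big(-\frac{d\,Va^2}{2(V-d)}\Big).
$$

The double integral is thus $2\pi\varepsilon_\theta/\sqrt{d\,V}$, which proves (8). $\square$

## References

[1] V. Matta, P. Braca, S. Marano, and A. H. Sayed, "Distributed detection over adaptive networks: Refined asymptotics and the role of connectivity," arXiv:1601.07011, 2016.

[2] V. Matta, P. Braca, S. Marano, and A. H. Sayed, "Diffusion-based adaptive distributed detection: Steady-state performance in the slow adaptation regime," arXiv:1401.5742, 2014.

[3] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," arXiv:2004.02494, 2020.

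[4] S. Marano and A. H. Sayed, "Detection under one-bit messaging over adaptive networks," arXiv:1803.06725, 2018.

[5] B. Huang and I-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728, 2024.

[6] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[7] D. Bajović, J. Xavier, J. M. F. Moura, and B. Sinopoli, "Consensus and products of random stochastic matrices: Exact rate for convergence in probability," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[8] D. Bajović, "Inaccuracy rates for distributed inference over random networks with applications to social learning," arXiv:2208.05236, 2022.

[9] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[10] I. Kontoyiannis and S. P. Meyn, "Spectral theory and limit theorems for geometrically ergodic Markov processes," *Ann. Appl. Probab.*, vol. 13, 2003.

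[11] K. Fernando and P. Hebbar, "Higher order asymptotics for large deviations – Part I," arXiv:1811.06793, 2018.

[12] L. Saulis and D. Deltuvienė, "The discounted local limit theorems for large deviations," *Liet. Mat. Rink.*, vol. 48, pp. 412–416, 2008.

[13] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, and S. T. Maguluri, "Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds," arXiv:2602.13960, 2026.

[14] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[15] H. Hennion, "Sur un théorème spectral et son application aux noyaux lipchitziens," *Proc. Amer. Math. Soc.*, vol. 118, 1993.

[16] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[17] D. Ruelle, "The thermodynamic formalism for expanding maps," *Comm. Math. Phys.*, vol. 125, 1989.

[18] E. P. Hanson, A. Joye, Y. Pautrat, and R. Raquépas, "Landauer's principle for trajectories of repeated interaction systems," arXiv:1705.08281, 2017.

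[19] G. Nenciu, "Linear adiabatic theory. Exponential estimates," *Comm. Math. Phys.*, vol. 152, 1993.

[20] N. A. Sinitsyn and I. Nemenman, "The Berry phase and the pump flux in stochastic chemical kinetics," *Europhys. Lett.*, vol. 77, 2007.

[21] R. Lugannani and S. Rice, "Saddle point approximation for the distribution of the sum of independent random variables," *Adv. Appl. Probab.*, vol. 12, 1980.
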